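# Probe Noise Is Annealing: Globally Optimal Quantization-Aware Training via Estimated Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training (QAT) should minimize a loss over a finite set of codes, but its guarantees usually stop at an error floor set by the grid. JacQuant estimates the quantizer's Jacobian with random probes, and its analysis treats the estimation noise as an error. We ask which code the noisy estimator selects. We consider per-weight gains, Gaussian gradient noise, and any loss $L$ that is at most quadratic in each weight. Let the step size $\eta$ and probe scale $\sigma$ vanish at polynomially related rates, with $\sigma^2\ll\eta$. We prove that the long-run frequency of a code $q$ is $\exp(-(L(q)-\min L+o(1))/T)$, for an explicit temperature $T\propto\eta$. Training therefore concentrates on the global minimizers of the hard-quantized loss, without convexity. This conclusion fails if the estimate is replaced by the exact Jacobian it targets. It can also fail when just two weights share a gain.

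## 1 Introduction

A quantized model is deployed as a *code*: one grid level for each weight. QAT searches for a good code by updating real latent weights with gradients evaluated at their rounded values. Under the Straight-Through Estimator (STE) [2], weights tend to oscillate across thresholds, and the deployed code keeps switching between better and worse candidates [6].

JacQuant [1] multiplies the gradient by a learned gain. It perturbs the weights with a Gaussian probe, fits a slope to the quantizer's response, and updates an exponential moving average (EMA). Its theory studies the regime where this estimate approaches a smoothed Jacobian. Its algorithm uses one probe per refresh and a constant EMA rate, so the estimate stays noisy. *Where does training with this noisy estimate spend its time?*

**Key idea:** *rare probe hits slow a weight without cooling it.* A probe almost never reaches a threshold from the center of a bin, so weights wait near the grid levels. When a probe does reach one, the resulting motion has a fixed ratio of variance to drift. Weights then travel one at a time between levels, and along these paths the straight-through gradient integrates to the true change in loss.

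Our **contributions** are:

- *A Gibbs law for codes.* We find the exponential order of every code's frequency, and deduce global optimality (Theorem 1, Corollary 1).
- *A separation from exact Jacobians.* At the same step size and probe scale, STE and the exact probe Jacobian cannot concentrate on a code unless it is stationary for the continuous relaxation (Proposition 1).
- *A separation from shared gains.* On a convex two-weight problem, sharing the gain makes training concentrate on the worst codes (Proposition 2).

The results are asymptotic at fixed dimension and need exponentially long runs. They identify the objective that the rule optimizes, and do not give a fast solver.

## 2 Related Work

**Guarantees for QAT.** Li et al. [4] prove grid-dependent error bounds for BinaryConnect [3] and stochastic rounding. They show that the stationary law of stochastic rounding does not concentrate as the step vanishes. Eamaz [7] proves a sharp excess-loss bound, quadratic in the grid spacing, for one trained layer. That paper also shows that a resting STE code must solve the relaxed last-layer problem. Xu et al. [8] describe how STE divides its time between adjacent codes, and bound the feasible gradients of a direct code update up to a grid floor. These bounds do not single out the best code. We know of no earlier surrogate-Jacobian rule shown to concentrate on it throughout a class containing box-constrained integer least squares.

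**Beyond the Straight-Through Estimator.** Schoenbauer et al. [5] show that smooth positive deterministic gains $J$ approximately reproduce STE after the change of variable $\int dw/J$. We borrow this change of variable for Proposition 1. Theorem 1 shows that estimated gains behave differently. Mukhoty et al. [9] use random threshold-crossing derivatives in spiking networks and identify their expectations with surrogate gradients. Laborieux et al. [10] slow down large latent weights to prevent forgetting.

**Annealing and discrete sampling.** Simulated annealing [11] obtains Gibbs laws by evaluating loss differences. Discrete Langevin samplers [12] build proposals from gradients. The rule studied here evaluates no losses and has no acceptance test. Our reduction to a graph of exponentially rare transitions follows the approach of Freidlin and Wentzell [13]. The drift here is discontinuous and the gains have memory, so we prove the estimates directly.

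## 3 Method

### 3.1 Preliminaries: Grid, Loss and Noise

Measure weights in units of the grid spacing. Let $Q$ round each coordinate to the nearest level in $\{0,\dots,m\}$, where $m\ge1$. The codes form the set $\mathcal Q=\{0,\dots,m\}^d$. Two codes are *neighbors* if they differ by one level in one coordinate. Put $G=\max_{q\in\mathcal Q}\|\nabla L(q)\|_\infty$.

**Assumption 1 (Loss and noise).** $L$ is a polynomial of degree at most two in each variable separately. A gradient query at $q$ returns $g=\nabla L(q)+\xi$ with fresh $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ and $\Sigma_{ii}=s^2$.

This covers layerwise reconstruction losses and deep linear networks with squared loss. At one bit it covers the multilinear extension of any function of the code.

### 3.2 The Probe Update

The state is $(W,b)\in[0,m]^d\times[0,1]^d$. Fix an EMA rate $\beta\in(0,1]$ and a refresh period $K\ge1$. A *round* first draws independent probes $\delta_i\sim\mathcal N(0,\sigma^2)$ and sets

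$$
\hat b_i=\min\Big\{1,\frac{Q(W_i+\delta_i)-Q(W_i)}{\delta_i}\Big\},\qquad b_i\leftarrow(1-\beta)b_i+\beta\hat b_i. \tag{1}
$$

It then takes $K$ steps, each with a fresh gradient query at $Q(W)$:

$$
W_i\leftarrow\operatorname{clip}_{[0,m]}(W_i-\eta\,b_i g_i). \tag{2}
$$

Equation (1) is Eq. (3) of [1] with groups of size one and stabilizer $\epsilon=0$. We use no variance reduction, and clip latent weights as in [3].

### 3.3 The Core Idea: Each Hit Is a Langevin Step

Weight $i$ is *hit* when $Q(W_i+\delta_i)\ne Q(W_i)$. If $|\delta_i|\le1$, then $\hat b_i$ is the indicator of a hit. An isolated hit produces gains $\beta,\beta(1-\beta),\dots$. These sum to $1$, and their squares sum to $\beta/(2-\beta)$. Under a constant gradient $v$ and without clipping, the total displacement has law

$$
\mathcal N(-\eta Kv,\;2\eta KT),\qquad \boxed{T=\frac{\eta s^2\beta}{2(2-\beta)}}. \tag{3}
$$

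This is a Langevin step at temperature $T$, however rare the hits are. A deterministic gain $J$ instead scales the drift by $J$ and the variance by $J^2$, so it lowers the temperature wherever it slows the weight.

## 4 Convergence Analysis

**Analytical storyline.** Lemmas 1–3 show that weights wait near levels and leave them one at a time. Lemmas 4–5 compute the cost of changing a code. Balancing probability flows then gives Theorem 1. All proofs are in Appendix A.

**Assumption 2 (Scaling).** As $\eta\to0$, we have $\sigma^2/\eta\to0$ and $\log(1/\sigma)=O(\log(1/\eta))$.

Fix an auxiliary radius $a\in(0,1/20)$. The constant $C$, and the constants in $O(a)$, depend only on $L,\Sigma,d,m,K,\beta$. The constant $C_a$ may also depend on $a$. Estimates hold for sufficiently small $\eta$, uniformly in the initial state. A quantity is *negligible* if it is $O(e^{-\Lambda/\eta})$ for every fixed $\Lambda$. Entrance and exit times are checked between rounds.

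### 4.1 Traps at the Grid Levels

Let $x_i=|W_i-Q(W_i)|$. A state is *at rest* if every $x_i\le a/4$. Define

$$
H(x)=\Pr(\delta_i>\tfrac12-x),\quad p=H(0),\quad M=\lceil a/\eta\rceil,\quad N=\lceil4M/p\rceil=e^{(1+o(1))/(8\sigma^2)}.
$$

The hit probability $h_i$ lies in $[H(x_i),2H(x_i)]$, and $H(x)$ is negligible for fixed $x<1/2$. The standard Gaussian hazard rate at $z\ge0$ lies in $[z,z+1]$. Integrating it gives

$$
e^{(x-y)/(8\sigma^2)}\le \frac{H(x)}{H(y)}\le e^{(x-y)/\sigma^2}\qquad(0\le y\le x\le\tfrac12,\ y\le\tfrac14). \tag{4}
$$

An *epoch* consists of $3N$ rounds. It contains a probe with $|\delta_i|>1$ with probability at most $6dNe^{-1/(2\sigma^2)}$, which is negligible. In Lemmas 1–5 we therefore take $\hat b_i$ to be exactly the hit indicator. Lemmas 1–3 use only that the conditional mean of each $g_i$ is bounded by $G$.

**Lemma 1 (Steering).** Choose some weights and targets $y_i\in[0,m]$ within distance $u$ of their initial values. With probability at least $\exp(-C(a+u^2/a)/\eta)$, every chosen weight behaves as follows.

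1. It receives its $M$-th hit within $N/2$ rounds and ends that round within $\sigma^2$ of $y_i$. Until then it stays within $a/2$ of the segment joining its initial value to $y_i$.
2. If $y_i$ is a level, it then stays within $\sigma^2$ of $y_i$, without further hits, for the rest of the epoch.

**Lemma 2 (Sparse activity).** In one epoch:

1. The expected number of hits is at most $e^{C_a/\eta}$.
2. The expected fraction of rounds that do not start at rest is negligible.
3. Except with negligible probability, no weight moves more than $\eta^{1/3}$ between hits, and no weight at distance at least $a$ from the thresholds is hit within $R=\lceil\eta^{-2}\rceil$ rounds of its previous hit.

**Lemma 3 (One weight at a time).** Start at rest. Except with negligible probability, no round of the epoch starts with two weights having $x_i>a/2$.

*Why this matters.* The field $\nabla L(Q(W))$ is generally not a gradient in $W$. Lemma 3 confines training to thin tubes around the edges of the grid, and along those edges it does have a potential.

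### 4.2 The Cost of Changing a Code

For neighbors $q,q'$, Assumption 1 makes the trapezoid rule exact. Equivalently, the two tangent lines meet at the threshold:

$$
\ell(q,q'):=L(q)+\tfrac12\langle\nabla L(q),q'-q\rangle=L(q')+\tfrac12\langle\nabla L(q'),q-q'\rangle. \tag{5}
$$

Define a symmetric edge height and a nonnegative cost by

$$
\Gamma(q,q')=\max\{L(q),L(q'),\ell(q,q')\},\qquad c(q,q')=\Gamma(q,q')-L(q).
$$

For arbitrary codes, let $c^*(q,q')$ be the least total cost of a path of neighbors from $q$ to $q'$. A *frozen copy* of weight $i$ uses that weight's probes and noise, with the other coordinates of the code held fixed.

**Lemma 4 (Edge crossing).** Let neighbors $q,q'$ differ in coordinate $i$. Freeze the other coordinates at $q$, and start weight $i$ between $q_i$ and $q_i'$, at distance in $[2a,4a]$ from $q_i$. It comes within $a$ of $q_i'$ before coming within $a$ of $q_i$ with probability

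$$
\exp\big(-(c(q,q')+O(a))/T\big).
$$

One of the two happens within $N$ rounds, except with negligible probability.

**Lemma 5 (Epoch transitions).** Start at rest with code $q$.

1. The epoch ends at rest with code $q'$ with probability at most $e^{-(c^*(q,q')-Ca)/T}$.
2. If $q'$ is a neighbor of $q$, the epoch ends with code $q'$ with probability at least $e^{-(c(q,q')+Ca)/T}$.

*Interpretation.* If $L$ is convex along the edge, then $c(q,q')=(L(q')-L(q))^+$. This is the exponent of the Metropolis acceptance rule.

### 4.3 The Gibbs Law and Global Optimality

Let $\pi_n(q)$ be the expected fraction of the first $n$ rounds that start with code $q$.

**Theorem 1 (Gibbs exponents).** Under Assumptions 1 and 2, every code satisfies

$$
-T\log\pi_n(q)\longrightarrow L(q)-\min_{\mathcal Q}L\qquad\text{as }\eta\to0,
$$

uniformly over initial states and horizons $n\ge e^{1/(7\sigma^2)}$.

*Interpretation.* The energy is the deployed loss itself, with no smoothing term or grid floor. Neither the refresh period nor the noise correlations affect the limit.

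**Corollary 1 (A single annealed run).** Train in stages, with stage $k$ using $\eta=1/k$ and $\sigma=k^{-3/5}$ for $\lceil\exp(k^{6/5}/7)\rceil$ rounds. Almost surely, the fraction of rounds in stage $k$ that start at a global minimizer of $L$ over $\mathcal Q$ tends to one.

### 4.4 Why Exact and Shared Jacobians Fail

The population least-squares slope targeted by the probes is

$$
J_\sigma(w)=\sigma^{-2}\,\mathbb E[(Q(w+\delta)-Q(w))\delta]=\sum_{k=1}^m\varphi_\sigma(w-k+\tfrac12),
$$

where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$. The dither Jacobian of [1] equals $1$ on $(0,m)$, where it coincides with STE.

**Proposition 1 (Exact Jacobians).** Let Assumption 1 hold, with $\sigma=\eta^{3/5}$ and $K=1$. Replace $b_i$ in (2) by $J(W_i)$, where $J\equiv1$ or $J=\min\{1,J_\sigma\}$. If $q$ has a neighbor $q'$ with $\langle\nabla L(q),q'-q\rangle=-\gamma<0$, then

$$
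\pi_n(q)\le\frac{G}{G+\gamma}+o(1)\qquad\text{for all }n\ge e^{1/(7\sigma^2)}.
$$

*Example.* Take one binary weight and $L(q)=\frac12(q-0.7)^2$. Both deterministic rules deploy the wrong code at least $30\%$ of the time in the limit. The noisy estimate deploys it with frequency $e^{-(0.2+o(1))/T}$.

**Proposition 2 (Shared gains).** Let $d=2$, $m=K=\beta=1$, and

$$
L(q)=(q_1+q_2-1)^2+\tfrac14(q_1-q_2)^2,\qquad \Sigma=\begin{pmatrix}1&1-\varepsilon\\1-\varepsilon&1\end{pmatrix}.
$$

Give both weights the group gain $\min\{1,\langle Q(W+\delta)-Q(W),\delta\rangle/\|\delta\|^2\}$ of [1]. For every sufficiently small fixed $\varepsilon>0$, the long-run frequency of the optimal codes tends to zero under Assumption 2.

*Interpretation.* The optimal codes $(1,0)$ and $(0,1)$ have loss $1/4$, and the other two have loss $1$. Separate probes find the optimum by Theorem 1. A shared gain makes the weights move together, and their correlated noise keeps them from separating.

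## 5 Discussion and Future Work

In this model, a noisy Jacobian estimate solves a discrete problem that the exact Jacobian does not solve. The probe scale controls how long weights wait at the levels, while the step size and EMA rate set the temperature.

The analysis does not cover AdamW, non-Gaussian noise or general network losses, and it makes no claim about the LLM experiments in [1]. Two questions remain open here: what happens at the scale $\eta\asymp\sigma^2$, and which groupings of weights preserve the Gibbs law.

## Appendix A: Missing Proofs

Suppose a weight has gain at most $b$ at a stopping time. Let $D$ be the diameter of its path from then until its next hit. Conditionally on the past,

$$
\Pr(D>\eta bz)\le Ce^{-z^2/C}. \tag{6}
$$

Indeed, the gains of these steps sum to at most $Kb/\beta$, and their squares to at most $Kb^2/\beta$. The Gaussian maximal inequality gives (6) for the partial sums of the unclipped increments. Clipping cannot increase the diameter: during a rise from the last visit to a minimum, the lower clip is inactive and the upper clip only reduces the rise. Falls are symmetric.

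Put $R_0=\lceil(2/\beta)\log(1/\sigma)\rceil$. After $R_0$ rounds without a hit, the gain is at most $\sigma^2$.

### A.1 Proof of Lemma 1

**Step 1 (Change of measure).** Let $y_i^0,\dots,y_i^M=y_i$ be equally spaced points from the initial value to the target. Define a law $\tilde P$ on the epoch by making these changes for each chosen weight.

- In the first step after hit $k\le M$, draw $g_i$ from a Gaussian with mean $(W_i-y_i^k)/(\eta b_i)$. Its variance is $s^2$ for $k<M$ and $\sigma^4$ for $k=M$. Here $b_i\ge\beta$.
- In the remaining steps of the $R_0$ rounds beginning with hit $M$, draw $g_i\sim\mathcal N(0,\sigma^4)$.
- If $y_i$ is a level, condition each probe after hit $M$ not to hit, as long as $|W_i-y_i|\le\sigma^2$.

In any step where some coordinate of $g$ is changed, draw all coordinates independently. Unchanged coordinates keep their marginal laws.

**Step 2 (Success under $\tilde P$).** Fix $k<M$. From the step aimed at $y_i^k$ (or from the start, if $k=0$) until the next hit, the largest distance from $y_i^k$ has second moment at most $C\eta^2$, by (6). For $k=M$ the bound is $C\eta^2\sigma^4$, because the variance is $\sigma^4$ until the gain has fallen to $\sigma^2$.

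By Chebyshev's inequality, the distance requirements fail with probability at most $CM\eta^2/a^2+C\eta^2=o(1)$. Before hit $M$, every round has hit probability at least $p$, and $pN/2\ge2M$. So hit $M$ arrives in time with probability $1-o(1)$. The required event $E$ thus has $\tilde P(E)\ge1/2$.

**Step 3 (Relative entropy).** A changed step with mean $\mu$ costs at most $C(1+\|\mu\|^2)$, plus $C\log(1/\sigma)$ if a variance was reduced. Each aiming mean has second moment at most $C(1+u^2/a^2)$, by Step 2 and $|y_i^k-y_i^{k-1}|\le u\eta/a$. Each conditioned probe costs at most $Cp$, by (4). The chain rule gives

$$
\mathrm{KL}(\tilde P\|P)\le CM(1+u^2/a^2)+CR_0\log(1/\sigma)+CNp\le C(a+u^2/a)/\eta.
$$

The lemma follows from the data-processing bound $\tilde P(E)\log(1/P(E))\le\mathrm{KL}(\tilde P\|P)+\log2$. ∎

### A.2 Proof of Lemma 2

Steer one weight to its nearest level. From any state, with probability at least $e^{-C_a/\eta}$ it receives at most $M$ more hits in the epoch. Restarting this argument after every $M+1$ hits bounds its expected hit count by $(M+1)e^{C_a/\eta}$. This proves item 1.

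A round not at rest has hit probability at least $pe^{a/(32\sigma^2)}$, by (4). The expected number of such rounds is therefore at most $e^{C_a/\eta-a/(32\sigma^2)}/p$. Since $1/p\le N$, item 2 follows.

After any given hit, or from the start, the two failures in item 3 have conditional probabilities at most $Ce^{-\eta^{-4/3}/C}$ and $2RH(1/2-a)$. Both are negligible. Summing over hits and using item 1 proves item 3. ∎

### A.3 Proof of Lemma 3

**Step 1 (A soft minimum).** Fix a pair of weights and $\Lambda\ge1$. In a round with gain $b$, weight $i$ moves at most $\eta bY$, where $Y$ is the sum of $G+|\xi_i|$ over the $K$ steps. Define $A$ by $e^{A\beta}=\mathbb Ee^{\Lambda Y}$. Jensen's inequality gives $\mathbb Ee^{\Lambda bY}\le e^{A\beta b}$. Before each refresh, set

$$
U_i=\exp\big(\Lambda x_i/\eta+A(1-\beta)b_i\big).
$$

Primes denote values one round later. Given the probes, $\mathbb EU_i'\le U_i$ if $i$ is not hit, and $\mathbb EU_i'\le e^{A\beta}U_i$ if it is.

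For an integer $k$ chosen below, let $F=(U_i^{-k}+U_j^{-k})^{-1/k}$. This function is concave and increasing in $(U_i,U_j)$. In each round, name the weights so that $t=U_j/U_i\le1$. Then

$$
F=U_j(1-\phi(t))\in[U_j/2,U_j],\qquad \phi(t)=1-(1+t^k)^{-1/k}.
$$

We have $\phi(t)\le t^k/k$ and $\phi(4t)\ge t^k/2$. For the latter, use $\phi(2)\ge1/2$ when $t\ge1/2$, and $\phi(2t)\ge(2t)^k/(4k)$ otherwise.

Stop when $F\ge\frac12e^{\Lambda a/(2\eta)}$, which holds whenever both $x_i$ and $x_j$ exceed $a/2$. Before stopping, $U_j<e^{\Lambda a/(2\eta)}$ and $x_j<a/2$. Hence $h_jU_j$ and $h_jt^{-k}$ are negligible.

**Step 2 (Increments given the probes).** We bound $\mathbb EF'-F$ in four ways.

- If neither weight is hit, it is at most $0$, by Jensen's inequality.
- It is always at most $e^{A\beta}U_j$, because $F'\le U_j'$.
- If only $j$ is hit, it is at most $U_j(1/t-1+1/k)$, because $F'\le U_i'$.
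- If only $i$ is hit and $x_i\ge\eta K(B+1)$, it is at most $-(c_1-1/k)t^kU_j$. Here $B,c_1>0$ depend on $\Lambda$ but not on $k$ or $\eta$.

To prove the last bound, choose $B$ with $\Lambda K(\beta B-1)\ge2A+\log4$. Consider the event that, in all $K$ steps, $|g_j|\le1$ and $-g_i$ points toward the nearest level with magnitude in $[B,B+1]$. Since $\Sigma\succ0$, its probability is at least some $c_0>0$. On this event, $U_j'\ge e^{-\Lambda K-A}U_j$ and $U_j'/U_i'\ge4t$. Therefore

$$
\mathbb EF'\le U_j-c_0e^{-\Lambda K-A}U_j\,\phi(4t),
$$

which gives the bound with $c_1=c_0e^{-\Lambda K-A}/2$. Fix $k>4/c_1$.

**Step 3 (Averaging over probes).** There are three types of rounds.

(a) If $x_i<\eta K(B+1)$, then $U_j\le U_i$ is bounded in terms of $\Lambda$. The mean increment is at most $C_\Lambda(h_i+h_j)$.

(b) Otherwise, if $b_i>\sigma^2$, the mean increment is at most $e^{A\beta}h_jU_j$, which is negligible. Such rounds lie within $R_0+1$ rounds of a hit or of the start.

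(c) In all remaining rounds, $x_i-x_j\ge(\eta/\Lambda)\log(1/t)-A\eta\sigma^2$. By (4), $h_j\le3t^\omega h_i$, where $\omega=\eta/(8\Lambda\sigma^2)\to\infty$. The mean increment is at most

$$
U_jh_it^k\Big[-(c_1-\tfrac1k)(1-h_j)+3t^{\omega-k}(\tfrac1t-1+\tfrac1k)+e^{A\beta}h_jt^{-k}\Big].
$$

Since $t^{\omega-k-1}(1-t)\le1/(\omega-k)$, the bracket is at most $-c_1+4/k+o(1)<0$.

**Step 4 (Summation).** Initially $F\le e^{\Lambda a/(4\eta)+A}$. By Lemma 2(1), rounds of types (a) and (b) add at most $C_\Lambda e^{C_a/\eta}$ in expectation. Markov's inequality bounds the probability of stopping during the epoch by

$$
C_\Lambda\big(e^{-\Lambda a/(4\eta)}+e^{(C_a-\Lambda a/2)/\eta}\big).
$$

Since $\Lambda$ is arbitrary, this probability is negligible. Take a union bound over pairs. ∎

### A.4 Proof of Lemma 4

The time bound follows from Lemma 2(2,3), applied to the frozen copy. The same argument bounds the duration of each passage below.

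Call $q_i$, $q_i'$ and their midpoint the *nodes*. Let $V$ interpolate linearly between the values $L(q)$, $L(q')$ and $\ell=\ell(q,q')$ at these nodes. By (5), the slope of $V$ on each half-edge is the mean gradient there.

**Step 1 (A half-edge).** Let $z,z'$ be adjacent nodes. Start between them at distance in $[2a,4a]$ from $z$, and stop within $a$ of either. We claim that

$$
\Pr(\text{stop near }z')=\exp\big(-((V(z')-V(z))^++O(a))/T\big). \tag{7}
$$

Assume $z<z'$ and let $v$ be the slope. By Lemma 2(3), outside a negligible event the code is constant, clipping is inactive, and hits are more than $R$ rounds apart until stopping. The displacement is then a sum of contributions from the initial gain and from the individual hits.

Let $Z_k$ be the contribution of hit $k$ during its first $R$ rounds, computed with gradient $v$. To define these variables on the whole probability space, skip any hit within $R$ rounds of the previous counted one. They use disjoint blocks of fresh noise, so they are i.i.d. Gaussian. Their mean and variance are those in (3), up to factors $1+o(1)$.

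Contributions after the first $R$ rounds have expected total absolute size at most $C(1-\beta)^Re^{C_a/\eta}$, which is negligible. By (6), the initial gain contributes $o(1)$ outside a negligible event.

Embed the partial sums of the $Z_k$, at times $k\eta K$, in a Brownian motion with drift $-v(1+o(1))$ and variance rate $2T(1+o(1))$. By Gaussian tails and Lemma 2(1), its oscillation on every sampling interval used is $o(1)$ outside a negligible event. The weight thus stays within $o(1)$ of a time change of this Brownian motion.

Up to negligible errors, the exit probability therefore lies between two Brownian exit probabilities whose barriers are shifted by $o(1)$. From the starting point $w$, each has the form

$$
\frac{\int_{z+a+o(1)}^{w}e^{(v+o(1))y/T}\,dy}{\int_{z+a+o(1)}^{z'-a+o(1)}e^{(v+o(1))y/T}\,dy}
=\exp\big(-((v/2)^++O(a))/T\big).
$$

This proves (7).

**Step 2 (The race from the threshold).** Start within $a$ of the midpoint. A *trial* waits until the weight is at least $2a$ from the midpoint, and ends when it is next within $a$ of a node. Trials end almost surely, by Lemma 1. That lemma also shows that each side is chosen with probability at least $e^{-Ca/\eta}$: steer to distance $3a$ on that side. Overshooting distance $4a$ has negligible probability.

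Put $r=e^{-(L(q)-\ell)^+/T}$ and $r'=e^{-(L(q')-\ell)^+/T}$. By (7), each trial ends near $q_i$ or $q_i'$ with conditional probability $re^{O(a)/T}$ or $r'e^{O(a)/T}$, respectively. Summing over trials shows that $q_i'$ wins with probability $e^{O(a)/T}r'/(r+r')$.

Multiply this by the probability (7) of first reaching the midpoint. Up to $O(a)$, the total exponent is

$$
(\ell-L(q))^++\big((L(q')-\ell)^+-(L(q)-\ell)^+\big)^+=c(q,q').\qquad∎
$$

### A.5 Proof of Lemma 5

**Upper bound.** An *attempt* of weight $i$ starts when $x_i\ge2a$ and ends when next $x_i\le a$. Whenever $x_i\le a$, Lemma 1 gives probability at least $e^{-Ca/\eta}$ of no further attempt by that weight in the epoch. From any stopping time, the expected number of remaining attempts is therefore at most $e^{Ca/\eta}$.

For neighbors $y,y'$, call an attempt a *crossing from $y$ to $y'$* if:

- it starts with code $y$, at distance in $[2a,4a]$ from $y_i$ in the direction of $y_i'$;
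- the other coordinates of the code stay fixed throughout;
- it ends within $a$ of $y_i'$.

Such an attempt agrees with its frozen copy. By Lemma 4, from any stopping time, a later crossing from $y$ to $y'$ occurs in the epoch with probability at most $e^{-(c(y,y')-Ca)/T}$.

Outside the negligible events of Lemmas 2(3) and 3, attempts do not overlap, and each either returns to its starting code or is a crossing. If the epoch ends at rest with code $q'$, the crossings form a path from $q$ to $q'$. Erasing loops leaves a self-avoiding path whose edges were crossed in order. Multiply the conditional bounds along that path, and sum over the finitely many self-avoiding paths.

**Lower bound.** Let $i$ be the coordinate in which $q$ and $q'$ differ. Steer all weights to their levels. With probability at least $e^{-Ca/\eta}$, at round $N$ the code is $q$ and all $x_j,b_j\le\sigma^2$.

For the next $2N$ rounds, require $|\delta_j|<\frac12-2\sigma^2$ for all $j\ne i$. By (4), this has probability at least $(1-Cp)^{2dN}\ge e^{-Ca/\eta}$. It is independent of the frozen copy of weight $i$. Under this requirement, another weight must move more than $\sigma^2$ before it can be hit, which has negligible probability by (6). Outside that event, the other codes stay fixed and weight $i$ agrees with its frozen copy.

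Steer the frozen copy to distance $3a$ from $q_i$, toward $q_i'$, within $N/2$ rounds. Let it cross within $N$ further rounds, using Lemma 4. Then keep it within $3a/2$ of $q_i'$, using Lemma 1. These three events have joint probability at least $e^{-(c(q,q')+Ca)/T}$. Multiplying the bounds proves the claim. ∎

### A.6 Proof of Theorem 1 and Corollary 1

**Step 1 (Approximate stationarity).** Take any sequence $\eta\to0$ with admissible horizons and initial states. Pass to a subsequence on which

$$
I(q)=\lim -T\log\pi_n(q)\in[0,\infty]
$$

exists for every code. Then $\min I=0$, and $I$ does not depend on $a$.

Let $\mu$ be the average law of the state over the first $n$ rounds. Run one epoch from $\mu$. The final law differs from $\mu$ by at most $3N/n$ in total variation, which is negligible. By Lemma 2(2), both laws give negligible mass to states not at rest.

Let $f(q,q')$ be the probability of starting with code $q$ and ending with code $q'$. Up to negligible additive errors, both marginals of $f$ equal $\pi_n$, and Lemma 5 gives

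$$
\begin{aligned}
f(q,q')&\le\pi_n(q)\,e^{-(c^*(q,q')-Ca)/T}&&\text{for all codes},\\
f(q,q')&\ge\pi_n(q)\,e^{-(c(q,q')+Ca)/T}&&\text{for neighbors}.
\end{aligned} \tag{8}
$$

The lower bound, with $a\to0$, implies

$$
I(q')\le I(q)+c(q,q')\qquad\text{for neighbors}. \tag{9}
$$

In particular, $I$ is finite.

**Step 2 (Balance across a cut).** Let $\alpha=\min(I-L)$, and let $S$ be the set of codes attaining it. Suppose $S\ne\mathcal Q$. Then $I-L\ge\alpha+\kappa$ outside $S$ for some $\kappa>0$. Let $\Gamma_*$ be the smallest height of an edge joining $S$ to its complement.

By (8), the flow out of $S$ is at least $e^{-(\alpha+\Gamma_*+Ca+o(1))/T}$.

Any path from $y\notin S$ into $S$ uses an edge from some $q'\notin S$ to some $q\in S$. By (9) and the nonnegativity of costs, $I(y)$ plus the cost of the path is at least

$$
I(q')+c(q',q)=I(q')-L(q')+\Gamma(q',q)\ge\alpha+\kappa+\Gamma_*.
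$$

So the flow into $S$ is at most $e^{-(\alpha+\kappa+\Gamma_*-Ca-o(1))/T}$. For small $a$, this contradicts the equality of the two flows up to negligible error.

Hence $I-L$ is constant, and $\min I=0$ gives $I=L-\min_{\mathcal Q}L$. The sequence was arbitrary, so the convergence is uniform.

**Step 3 (The corollary).** The schedule satisfies Assumption 2. By uniformity in the initial state, the expected fraction of nonoptimal rounds in stage $k$ decays exponentially in $k$. These expectations are summable, so the fractions tend to zero almost surely. ∎

### A.7 Proof of Proposition 1

By reflection, assume $q'=q-e_i$. Then $q_i\ge1$ and $\partial_iL(q)=\gamma$. Extend $J$ outside $[0,m]$ by its endpoint values. Put

$$
\chi(w)=\operatorname{clip}_{[0,1]}(2w),\qquad \psi(w)=\int_0^w\frac{\chi(y)}{J(y)}\,dy.
$$

Clipping does not increase $\psi$, and $0\le\psi\le me^{1/(8\sigma^2)}$ on $[0,m]$. Write $w=W_i$ and $w_u=w-u\eta J(w)g_i$. One step satisfies

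$$
\psi(W_i')-\psi(W_i)\le-\eta g_i\int_0^1\chi(w_u)\frac{J(w)}{J(w_u)}\,du.
$$

Split the sum defining $J_\sigma$ according to whether a threshold is within $\sigma^{0.9}$ of $w$. This gives $|J_\sigma'|\le\sigma^{-1.1}J_\sigma+o(1)$, so $J$ is $2\sigma^{-1.1}$-Lipschitz. Also, $\log J$ is $(m/\sigma^2)$-Lipschitz.

For $|g_i|\le\eta^{-0.3}$, the first bound gives $J(w)/J(w_u)=1+O(\eta^{0.04})$. For larger $|g_i|$, the second bounds this ratio by $\exp(m\eta^{-0.2}|g_i|)$, and the Gaussian tail makes the contribution $o(\eta)$. Thus, uniformly in $W$,

$$
\mathbb E[\psi(W_i')-\psi(W_i)\mid W]\le-\eta\,\chi(W_i)\,\partial_iL(Q(W))+o(\eta).
$$

When the code is $q$, we have $\chi(W_i)=1$. Sum over $n$ steps and divide by $n\eta$. Since $\max_{[0,m]}\psi=o(n\eta)$,

$$
\gamma\,\pi_n(q)-G(1-\pi_n(q))\le o(1).
$$

Rearranging proves the claim. ∎

### A.8 Proof of Proposition 2

Observe $W$ only at rounds in which some weight is hit. This is a Markov chain. Split it into cycles at its visits to the point $(1,1)$. Throughout, $C$ is independent of $\varepsilon\in(0,1]$.

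**Step 1 (Cycle length).** Given a hit, the coordinate $i$ with the larger hit probability crosses with probability at least $1/2$. Given that it crosses, the event that $\sigma\le|\delta_i|\le3/4$ and $|\delta_j|\le\sigma$ has probability bounded below. On this event $\|\delta\|^2\le|\delta_i|$, so the gain is $1$.

The event $g_1,g_2\le-1$ also has probability bounded below. From any state, the next $\lceil1/\eta\rceil$ hits therefore lead to $(1,1)$ with probability at least $e^{-C/\eta}$. The expected number of hits left in a cycle is at most $e^{C/\eta}$.

**Step 2 (Separation is rare).** Let $D=W_1-W_2$ and $\theta=1/(\varepsilon\eta)$. Before clipping, a hit with gain $b$ changes $D$ by a Gaussian with mean $-\eta b(q_1-q_2)$ and variance $2\varepsilon\eta^2b^2$. Clipping cannot increase $D^+$.

If $D>1/2$, the code is $(1,0)$, and the increment has exponential moment $e^{(b^2-b)/\varepsilon}\le1$ at $\theta$. In all states, this moment is at most $e^{2/\varepsilon}$. So each hit increases $e^{\theta D^+}$ by at most $1+e^{\theta/2+2/\varepsilon}$ in expectation.

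By optional stopping and symmetry, a cycle reaches $|D|\ge3/4$ with probability at most $C_\varepsilon e^{C/\eta-\theta/4}$. By Step 1, its expected number of visits there is at most $C_\varepsilon e^{2C/\eta-\theta/4}$. This tends to zero for small fixed $\varepsilon$.

**Step 3 (Waiting times).** Every visit lasts at most $1/p$ rounds in expectation. If the code is optimal and $|D|<3/4$, then $x_1+x_2=1-|D|>1/4$. By (4), such a visit lasts at most $e^{-1/(64\sigma^2)}/p$ rounds in expectation.

A cycle therefore spends $o(1/p)$ expected rounds at optimal codes. Its initial wait at $(1,1)$ has mean at least $1/(2p)$. The renewal–reward theorem completes the proof. ∎
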